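# A classification of global optimality and hidden convexity for problems with monomial arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization problems in positive variables whose objective and constraints are convex functions of monomials. A *pattern* prescribes which monomials may occur together in one function, and optionally in which of them the function is monotone. Bounds on the variables are always allowed. Geometric programs and problems with columnwise bilinear terms are examples. We determine all patterns for which every KKT point of every instance is a global minimizer. The condition involves only the exponents and the monotonicity requirements, and when it fails some strictly feasible instance has a local minimizer that is not global. For patterns without monotonicity requirements we prove two further results. First, the condition reduces to a finite test on restrictions with at most two degrees of freedom. Second, if one real-analytic change of variables makes all feasible sets convex, then the pattern splits into independent parts, each convexified by the logarithmic or the perspective substitution. The two classifications differ: a bilinear pattern in four variables has only global local minimizers, but admits no such change of variables.

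**Keywords:** nonconvex optimization; hidden convexity; bilinear terms; signomial optimization

**MSC classification:** 90C26, 90C30, 90C46

## 1 Introduction

A local solver can be trusted on a problem whose KKT points are all globally optimal. For nonconvex problems this property is usually proved by a substitution that reveals hidden convexity. Two substitutions for products of variables are classical. Taking logarithms gives geometric programming (Duffin et al. 1967). Replacing a product $xz$ by a new variable handles linear programs with variable columns (Dantzig 1963). Gorissen et al. (2022) used perspective functions to extend the second substitution to convex functions of columnwise bilinear terms, and found that structure in robust and inverse optimization.

These results give sufficient conditions. They leave open whether there are other substitutions, and whether global optimality can hold without any substitution. Three toy models show that the answers are delicate. All variables are positive, and $f$ and $h$ are arbitrary convex functions:

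$$
\begin{aligned}
\text{(T1)}\quad&\min\ f(x_1,x_2,x_1z_1,x_2z_2)&&\text{s.t. } h(x_1,x_2)\le0,\ \text{bounds on } z_1,\ z_2,\\
\text{(T2)}\quad&\min\ f(x_1,x_2,x_1z_1,x_2z_2)&&\text{s.t. } h(x_1,x_2)\le0,\ \text{bounds on } z_1,\ z_2,\ z_1/z_2,\\
\text{(T3)}\quad&\min\ f(x_1z_1,x_2z_2)&&\text{s.t. } h(x_1,x_2)\le0,\ \text{bounds on } z_1,\ z_2,\ z_1/z_2 .
\end{aligned}
$$

Model (T1) is covered by Gorissen et al. (2022). In the other two, the columns are coupled. We will see that the pattern of (T2) admits local minimizers that are not global. The pattern of (T3) does not, although no analytic change of variables convexifies it.

We address three questions, for monomials with arbitrary real exponents.

1. **When are all KKT points optimal?** For a single problem, invexity answers this question (Hanson 1981, Martin 1985), but it requires a suitable vector for every pair of points and depends on all problem data. Conditions on exponents and signs are known for related properties: convexity of one monomial (Maranas and Floudas 1995), injectivity of generalized polynomial maps (Müller et al. 2016), and, as sufficient conditions, connectedness of the set where one signomial is negative (Feliu and Telek 2022). We know of no earlier necessary and sufficient condition for the optimization problems studied here.

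2. **Can this be decided by a finite test?** One might expect new obstructions in every dimension. For patterns without monotonicity requirements, we show that all obstructions occur in dimensions one and two. The form of this result is inspired by excluded-minor theorems for matroids (Oxley 2011).

3. **Which substitutions exist?** For an individual signomial, even recognizing convexity after taking logarithms is strongly NP-hard (Zheng et al. 2026). We ask instead for one substitution that works for a whole pattern, as in Gorissen et al. (2022). The closest classification that we know is algebraic: Esterov and Gusev (2015) describe, in terms of simplices, the supports of generic polynomial systems with a single solution in the complex torus.

Our contributions are as follows.

1. Theorem 1 characterizes all patterns whose KKT points are globally optimal.
2. Theorem 2 reduces this characterization to a test in two variables, for patterns without monotonicity requirements.
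3. Theorem 3 shows, for the same patterns, that the two classical substitutions achieve everything that an analytic change of variables can.
4. Section 5 applies these results to bilinear terms and gives classes beyond the reach of both substitutions.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_k$ is the $k$-th unit vector. For $t\in\mathbb R^n_{++}$ and $\alpha\in\mathbb R^n$, put $t^\alpha=\prod_kt_k^{\alpha_k}$. For a list $A$ of exponents, $t^A=(t^\alpha)_{\alpha\in A}$. Unless stated otherwise, points and derivatives are expressed in the coordinates $u=\log t$, so $t^\alpha=\exp(\alpha^Tu)$. A *circuit* is a minimal linearly dependent family of vectors.

## 2 General Framework

A *block* is a finite list of exponents in $\mathbb R^n$, each marked as *increasing*, *decreasing* or *unrestricted*. A *pattern* is a finite family of blocks $A_1,\dots,A_J$. Every pattern contains, for each $k\in[n]$, the block with the single unrestricted exponent $e_k$. These blocks allow bounds on the variables.

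An *instance* of the pattern is a problem

$$
\text{(P)}\qquad \min_{t\in\mathbb R^n_{++}}\ f_0\big(t^{A_{j(0)}}\big)\qquad\text{s.t.}\quad f_i\big(t^{A_{j(i)}}\big)\le0\quad\forall i\in[I].
$$

Each $f_i$ is a finite convex function on the open positive orthant. It is nondecreasing in the arguments marked increasing, and nonincreasing in those marked decreasing. A block may be used any number of times, and any block may carry the objective. KKT points are defined with subgradients of the $f_i$. The instance is *strictly feasible* if some point makes all constraint functions negative.

**Example 1** *A geometric program has blocks in which all exponents are increasing, besides the blocks for the bounds.*

**Example 2** *Take the class of Gorissen et al. (2022) with positive variables and affine coefficient maps. Its pattern has one unrestricted block with all monomials $x_k$ and $x_kz^k_l$, and one unrestricted block $(z^k_l)_l$ for each column $k$. Variables in the constant term play the role of additional $x_k$.*

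Our condition on the pattern is the following.

**Condition (C).** For every $w\in\mathbb R^n$ there exist $v\in\mathbb R^n$ and $c\in\mathbb R^J$ such that, for all $j\in[J]$ and $\alpha\in A_j$,

$$
(\alpha^Tw)^2+\alpha^Tv+c_j\,\alpha^Tw\quad
\begin{cases}\ge0&\text{if }\alpha\text{ is increasing,}\\ \le0&\text{if }\alpha\text{ is decreasing,}\\ =0&\text{if }\alpha\text{ is unrestricted.}\end{cases}
\tag{1}
$$

To interpret (1), follow the curve $u=sw+s^2v/2$. After a change of speed, chosen separately for each block, every monomial must be convex, concave or affine to second order, as its mark requires. In Example 1 we can take $v=0$.

**Theorem 1** *For every pattern the following are equivalent.*

*(a) Every KKT point of every instance is a global minimizer.*

*(b) Every local minimizer of every strictly feasible instance is a global minimizer.*

*(c) Condition (C) holds.*

*If (C) fails, then some instance has a disconnected feasible set.*

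Call $g=\lambda_0+\sum_{\alpha\in A_j}\lambda_\alpha t^\alpha$ an *admissible signomial* if $\lambda_\alpha\ge0$ for increasing $\alpha$ and $\lambda_\alpha\le0$ for decreasing $\alpha$. The next lemma turns the second-order condition (C) into a global statement. Its second step is a mountain pass argument (cf. Pucci and Serrin 1984).

**Lemma 1** *Assume (C). Let $g_1,\dots,g_N$ be admissible signomials that vanish at $p$ and satisfy $\sum_i\nabla g_i(p)=0$. If $g_i(q)\le0$ for all $i$, then $g_i(q)=0$ for all $i$.*

**Proof.** We first exclude the case that $g_i(q)<0$ for all $i$. Translations of $u$ preserve admissibility, so let $p=0$ and write $g_i=\sum_\alpha\lambda_{i\alpha}(\exp(\alpha^Tu)-1)$. Define

$$
G_i(u)=\sum_\alpha\lambda_{i\alpha}\,\frac{\exp(\rho_{i\alpha}\alpha^Tu)-1}{\rho_{i\alpha}},\qquad \rho_{i\alpha}=1+\varepsilon\operatorname{sign}\lambda_{i\alpha},
$$

with $\varepsilon\in(0,1)$ so small that all $G_i(q)<0$. The functions $G_i$ and $g_i$ have the same value and gradient at $0$.

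Let $B$ be a compact box containing $0$ and $q$, and let $\Psi=\max_iG_i$ on $B$. Call $u\in B$ *stationary* if no $y\in B$ satisfies $\nabla G_i(u)^T(y-u)<0$ for all $i$ with $G_i(u)=\Psi(u)$. The stationary points form a closed set that contains $0$ and all local minimizers of $\Psi$.

*Step 1: every stationary point is a local minimizer.* Let $u$ be stationary. The minimax theorem gives a probability vector $\mu$, supported on the active indices, such that $\nu=-\sum_i\mu_i\nabla G_i(u)$ is normal to $B$ at $u$. Thus $\nu_k(y_k-u_k)\le0$ for all $y\in B$ and all $k$. Let $L$ be spanned by the exponents with $\mu_i\lambda_{i\alpha}\ne0$ and the vectors $e_k$ with $\nu_k\ne0$.

Suppose that $u^r\to u$ in $B$ with $\Psi(u^r)<\Psi(u)$. Let $d^r$ be the orthogonal projection of $u^r-u$ onto $L$. Then

$$
G_i(u+d^r)<G_i(u)\ \text{ whenever }\mu_i>0,\qquad \nu_kd^r_k\le0\ \text{ for all }k. \tag{2}
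$$

In particular $d^r\ne0$. Let $w\in L$ be a limit point of $d^r/\|d^r\|$. By (2), the numbers $\mu_i\nabla G_i(u)^Tw$ and $\nu_kw_k$ are nonpositive. Their sum is zero, so they all vanish.

Add the inequalities (2), giving weight $\mu_i$ to the one for $G_i$. The first-order terms cancel. With $\eta_{i\alpha}=\mu_i\lambda_{i\alpha}\exp(\rho_{i\alpha}\alpha^Tu)$, the second-order terms give

$$
\sum_{i,\alpha}\eta_{i\alpha}(\alpha^Tw)^2+\varepsilon\sum_{i,\alpha}|\eta_{i\alpha}|(\alpha^Tw)^2\le0. \tag{3}
$$

Take $v$ and $c$ from (C), multiply (1) by $\eta_{i\alpha}$, and sum. The terms with $c$ vanish because $\mu_i\nabla G_i(u)^Tw=0$. The terms with $v$ sum to $-\nu^Tv$. This is zero too: $\nu_k\neq0$ implies $w_k=0$, and then the block of $e_k$ forces $v_k=0$. Hence the first sum in (3) is nonnegative, and the second must vanish. So $w$ is orthogonal to all generators of $L$, which is impossible for a unit vector in $L$.

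*Step 2: a mountain pass.* Let $\psi$ be the infimum of the levels at which $0$ and $q$ lie in one connected component of the sublevel set of $\Psi$. Above $\psi$ these components are nested, compact and connected. Their intersection $Z$ is therefore compact and connected. It contains $0$ and $q$, and $\Psi\le\psi$ on $Z$.

Consider the stationary points of $Z$ at level $\psi$. They form a closed set. By Step 1, all points of $Z$ near such a point are local minimizers at level $\psi$, so the set is also open in $Z$. It misses $q$, because $\Psi(q)<\Psi(0)\le\psi$. Hence it is empty. In particular $\Psi(0)<\psi$.

Every point of $Z$ at level $\psi$ thus has a feasible descent direction. A partition of unity gives a continuous field $d$ on $Z$ such that $u+d(u)\in B$, $d(0)=d(q)=0$, and $\nabla G_i(u)^Td(u)<0$ whenever $G_i(u)=\psi$. By compactness, for small $s>0$ the map $u\mapsto u+sd(u)$ sends $Z$ into $\{\Psi<\psi\}$. The image is compact and connected and contains $0$ and $q$. This contradicts the definition of $\psi$, and excludes the case in which all $g_i(q)$ are negative.

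*Step 3: the general case.* Suppose that all $g_i(q)\le0$ and $g_1(q)<0$. The cone $\{\mu\ge0:\sum_i\mu_i\nabla g_i(p)=0\}$ has an extreme ray with $\mu_1>0$. Replace the family by the functions $\mu_ig_i$ with $\mu_i>0$. Their gradients at $p$ form a circuit.

Let $I_0=\{i:g_i(q)=0\}$. This is a proper subfamily, so its gradients at $p$ are independent. Hence some point near $p$ makes all $g_i$ with $i\in I_0$ negative. By the case already excluded, with $q$ as base point, no nontrivial nonnegative combination of the gradients $\nabla g_i(q)$, $i\in I_0$, vanishes. Gordan's theorem then gives a point near $q$ at which the whole family is negative. That is the excluded case again. ■

**Proof of Theorem 1.** Assume (C), and let $p$ be a KKT point. Linearize each $f_i$ in its monomials at $p$, using the subgradient in the KKT conditions. Subtract the value at $p$ and multiply by the multiplier. The resulting admissible signomials vanish at $p$, and their gradients sum to zero. By convexity, a feasible point with a smaller objective value makes all of them nonpositive and one negative. Lemma 1 excludes this, which proves (a).

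A local minimizer satisfies the Fritz John conditions (Clarke 1983, §6.1). If the objective multiplier were zero, the same linearization at a strictly feasible point would contradict Lemma 1. So the local minimizer is a KKT point, which proves (b).

Now suppose that (C) fails. Choose $w$ with minimal support $S$ for which (1) has no solution, and fix $t_k=1$ for $k\notin S$. For vectors supported in $S$, this restriction does not affect the solvability of (1), since $v$ must vanish outside $S$ anyway.

In the restricted pattern, Farkas' lemma gives admissible signomials $g_j=\sum_\alpha\lambda_{j\alpha}(t^\alpha-1)$ with

$$
\sum_j\nabla g_j(0)=0,\qquad \nabla g_j(0)^Tw=0\quad\forall j,\qquad \sum_jQ_j<0,
$$

where $Q_j=w^T\nabla^2g_j(0)w$. Passing to an extreme ray as in Step 3, we may assume that the gradients form a circuit. By the theorem of the alternative, some $v$ satisfies $Q_j+\nabla g_j(0)^Tv<0$ for all $j$. For small $s>0$, all $g_j$ are then negative at both points

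$$q^\pm=\pm sw+s^2v/2 .$$

Minimize one $g_j$ subject to the others being nonpositive and to the bounds $1\le t_k\le1$ for $k\notin S$. The origin is a KKT point that is not optimal, so (a) fails.

Next fix $k\in S$. By minimality, the restriction to $S\setminus\{k\}$ satisfies (C). By Lemma 1, $\max_jg_j\ge0$ at all points supported in $S\setminus\{k\}$. Choose $\eta>0$ with $g_j(q^\pm)<-\eta$ for all $j$. Impose $g_j\le-\eta$ and a compact box with $q^\pm$ in its interior. If the box is thin enough in the coordinates outside $S$, no feasible point has $u_k=0$.

For small $s$, the strictly feasible points $q^\pm$ lie on opposite sides of that hyperplane. The feasible set is therefore disconnected. For the objective $t_k$, the best feasible point with $u_k>0$ is a local minimizer that is not global. So (b) fails. ■

## 3 A Test in Two Variables

A pattern is *unsigned* if all its exponents are unrestricted, so that arbitrary convex functions are allowed. This section and the next concern unsigned patterns.

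### 3.1 Sections of a pattern

We identify block $j$ with the point set $V_j=A_j\cup\{0\}$. An *edge* is a nonzero difference $\alpha-\beta$ of two points in one block. The edges span $\mathbb R^n$. Two types of pattern are central:

- A pattern is *binomial* if each block has at most two points.
- A pattern is *simplicial* if there is a full-dimensional simplex such that each block with at least three points is a translate of a set of its vertices, and each edge is parallel to an edge of the simplex.

An instance can impose $t^\alpha=t^\beta$ for any edge $\alpha-\beta$. Accordingly, for a subspace $F$ spanned by edges, we call the image of the pattern in $\mathbb R^n/F$ a *section*. Points with the same image are identified. The dimension of the section is the number of remaining degrees of freedom.

**Theorem 2** *An unsigned pattern satisfies (C) if and only if:*

*(S1) in every one-dimensional section, each block has at most two points;*

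*(S2) in every two-dimensional section, all blocks with three points are translates of one another.*

*In that case every local minimizer of every instance is global, even without strict feasibility.*

We record three consequences of (S1) for a two-dimensional section. No block has three collinear points, as we see by factoring out an edge in another direction. If some block contains a triangle, then every edge is parallel to one of its sides, since factoring out any other edge leaves three distinct points. Finally, no block has four points, since the sides and diagonals of a quadrilateral have at least four directions. Thus (S1) and (S2) say that *every section of dimension at most two is binomial or simplicial*.

### 3.2 Proof of the test

Call $w$ *good* if there is a $v$ such that, on each block, $(\alpha^Tw)^2+\alpha^Tv$ is an affine function of $\alpha^Tw$. Condition (C) says that every $w$ is good. Goodness is unchanged when blocks are translated, so we may consider arbitrary finite point sets as blocks.

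For a triangle $T=\{\alpha,\beta,\gamma\}$, put $\lambda_\alpha(w)=(\beta-\gamma)^Tw$, define $\lambda_\beta$ and $\lambda_\gamma$ cyclically, and let

$$
b_T(w)=\sum_{\delta\in T}\lambda_\delta(w)\,\delta,\qquad r_T(w)=\sum_{\delta\in T}\lambda_\delta(w)\,(\delta^Tw)^2 .
$$

These are homogeneous in $w$ of degrees one and three. The weights $\lambda_\delta(w)$ annihilate affine functions of $\delta^Tw$. Hence a vector $v$ that certifies goodness satisfies

$$
b_T(w)^Tv+r_T(w)=0\qquad\text{for every triangle }T\text{ within a block.} \tag{4}
$$

A *wall* is a hyperplane orthogonal to an edge. Suppose that $w$ lies on no wall. Then $r_T(w)\ne0$, and $b_T(w)$ spans the intersection of $w^\perp$ with the plane spanned by the sides of $T$. If no block has three collinear points, then (4) is also sufficient for goodness of such a $w$.

**Proof of Theorem 2.**

*Necessity.* If $v$ certifies $w$ and an edge $a$ has $a^Tw=0$, then $a^Tv=0$. So (C) passes to sections. In dimension one, $v$ is a multiple of $w\neq0$, and a parabola has no three collinear points. This gives (S1).

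In dimension two, any two triangles now have parallel sides. So one is a translate of $\kappa T$, where $T$ is the other and $\kappa\ne0$. Since $b_{\kappa T}=\kappa^2b_T$ and $r_{\kappa T}=\kappa^3r_T$, equation (4) for a $w$ on no wall gives $\kappa=1$. This is (S2).

*Sufficiency.* We use induction on $n$, for all families of point sets whose edges span the space. Conditions (S1) and (S2) pass to sections. They also pass to any family of subsets of blocks, regarded in the span of its own edges: factor out additional edges that span a complement.

For $n\le2$ the pattern is binomial or simplicial. In the first case take $v=0$. In the second, let the vertices be $0,\delta_1,\dots,\delta_n$, and define $v$ by $\delta_i^Tv=-(\delta_i^Tw)^2$.

Let $n\ge3$. Every vector on a wall is good, by induction applied to the corresponding section. By (S1), no block has three collinear points. Suppose that some $w$ on no wall is not good. Then (4) is inconsistent, so there is a family $\mathcal C$ of triangles whose vectors $b_T(w)$ form a circuit, with

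$$
\sum_{T\in\mathcal C}\mu_Tb_T(w)=0,\qquad \sum_{T\in\mathcal C}\mu_Tr_T(w)\ne0. \tag{5}
$$

The sides of these triangles span $\mathbb R^n$, since otherwise induction contradicts (5). Let $K$ be the orthogonal complement of the vectors $b_T(w)$, $T\in\mathcal C$. It contains $w$.

*Case 1: $\dim K\ge2$.* On the sides of $T$, every $w'\in K$ agrees with $\theta_T(w')w$, where $\theta_T$ is a linear form on $K$ with $\theta_T(w)=1$. Consider the quadratic form

$$
Q(w')=\sum_{T\in\mathcal C}\mu_T\sum_{\delta\in T}\lambda_\delta(w)(\delta^Tw')^2=\sum_{T\in\mathcal C}\mu_Tr_T(w)\,\theta_T(w')^2 .
$$

If some $\theta_T(w')=0$, then $w'$ lies on a wall and has a certificate $v'$. Applying the weights $\lambda_\delta(w)$ on each triangle gives $Q(w')=-\sum_T\mu_Tb_T(w)^Tv'=0$. So $Q$ vanishes on the kernel of each $\theta_T$.

These kernels intersect only in $0$, so at least two are distinct. If at least three are distinct, then $Q=0$, because a nonzero quadratic form vanishes on at most two hyperplanes. If exactly two are distinct, then $Q$ is a linear combination of the squares of two independent forms and vanishes on both kernels. Again $Q=0$. But $Q(w)\ne0$ by (5).

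*Case 2: $\dim K=1$.* Now $|\mathcal C|=n$. Choose $\xi$, parallel to no edge, with $\xi^Tw\ne0$. Let $D(w')$ be the determinant of order $n+1$ with rows

$$
\big(b_T(w')^T,\ r_T(w')\big)\quad(T\in\mathcal C)\qquad\text{and}\qquad(\xi^T,\ 0).
$$

It is a homogeneous polynomial of degree $n+2$. It vanishes when $\xi^Tw'=0$, with kernel vector $(w',0)$. It also vanishes on every wall. Indeed, there (4) has a solution $v'$, and if $\xi^Tw'\ne0$ we can add a multiple of $w'$ to obtain $\xi^Tv'=0$.

Since $n\ge3$, two triangles of $\mathcal C$ span different planes. Their sides give two independent linear relations among the edge directions. So there are at least $n+2$ edge directions, and $D$ vanishes on at least $n+3$ distinct hyperplanes. Hence $D\equiv0$.

Take a nonzero kernel vector $(v,s)$ at $w$. If $s=0$, then $v\in K\cap\xi^\perp=\{0\}$, which is impossible. So $v/s$ solves (4) on $\mathcal C$, contradicting (5). This completes the induction.

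*Local minimizers.* Let $p$ and $q$ be feasible, with a smaller objective value at $q$. For each block take a basis of the signomials that vanish at both points. From all these choose a maximal family $g_1,\dots,g_N$ with independent gradients at $p$. Its zero set $X$ is a manifold near $p$.

Every other basis element $g$ has $\nabla g(p)=\sum_i\mu_i\nabla g_i(p)$ for some $\mu$. Lemma 1, applied to $\pm g$ and $\mp\mu_ig_i$, shows that $g=0$ on $X$. Thus, on $X$, the monomial vector of each block stays in the affine hull of its values at $p$ and $q$.

For each block on which these two values differ, choose a signomial $s_j$ on that block with $s_j(p)=0$ and $s_j(q)=1$. Some tangent vector to $X$ at $p$ increases all $s_j$. Otherwise a nontrivial nonnegative combination of the $\nabla s_j(p)$ lies in the span of the $\nabla g_i(p)$, contradicting Lemma 1 at $q$.

Hence $X$ has points arbitrarily close to $p$ with all $s_j\in(0,1)$. By convexity of the $f_i$, these points are feasible and better than $p$. ■

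## 4 The Two Substitutions

We call a pattern *hidden convex* if one real-analytic diffeomorphism, from $\mathbb R^n_{++}$ onto an open convex subset of $\mathbb R^n$, maps the feasible set of every instance onto a convex set.

Take the finest decomposition $\mathbb R^n=L_1\oplus\dots\oplus L_R$ such that each block lies in one summand. We call the resulting patterns the *irreducible parts*. After a monomial change of variables they involve disjoint sets of variables. Each part is a section, and any two distinct edge directions in a part lie in a common circuit (Oxley 2011, Ch. 4).

**Theorem 3** *An unsigned pattern is hidden convex if and only if each irreducible part is binomial or simplicial. Binomial parts are convexified by logarithms, and simplicial parts by the perspective substitution.*

We need a special case of the converse of Abel's theorem (Griffiths 1976; Pereira and Pirio 2015, Ch. 4).

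**Lemma 2** *Let $h_1,\dots,h_k$ be real-analytic near $y^0\in\mathbb R^n$, $n\ge2$, with nonzero and pairwise nonparallel gradients. Suppose that their level sets are pieces of hyperplanes, so that each $h_i$ defines a curve germ in the dual projective space. If $\sum_i\lambda_ih_i$ is constant with all $\lambda_i\ne0$, then these germs lie on a complex projective algebraic curve of degree $k$.*

**Proof of Theorem 3.** In a binomial part, each constraint confines a linear function of $u$ to an interval. In a simplicial part with vertices $\delta_i$, put $y_i=t^{\delta_i-\delta_0}$, so $y_0=1$. A block with at least three points has monomials $(y_i/y_k)_i$ for some $k$. A constraint on it is equivalent to the convex constraint $y_kf((y_i/y_k)_i)\le0$. A block with two points confines one ratio to an interval. The product of these substitutions convexifies the pattern.

Conversely, let the pattern be hidden convex, with new coordinates $y$. All feasible sets are connected, so Theorems 1 and 2 give (S1). The zero set of each signomial on a block is convex in $y$. If that set is a smooth hypersurface, it is therefore a piece of a hyperplane. In particular the level sets of $a^Tu$ are flat for every edge $a$, so sections inherit such coordinates.

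Call a block *large* if it has at least three points. We prove by induction on $n$ that an irreducible pattern with such coordinates and a large block is simplicial. We work near the point $y^0$ where $u=0$. Derivatives are now taken in $y$, and affine functions denoted by $\ell$ are normalized by $\ell(y^0)=1$.

*Step 1: large blocks are linear-fractional.* Let $0,\alpha,\beta$ be distinct points of a block, and put $H_1=t^\alpha$ and $H_2=t^\beta$. Their gradients are independent by (S1). Flatness of level sets means that the Hessian vanishes on the tangent hyperplane, so

$$
\nabla^2H_i=\nabla H_i\,m_i^T+m_i\nabla H_i^T
$$

for analytic vector fields $m_i$. Flatness for $H_1+sH_2$ shows that $m_1-m_2$ is a multiple of $\nabla H_1+s\nabla H_2$ for every $s\ne0$. Hence $m_1=m_2=:m$.

Let $S$ be the bilinear form with entries $\partial_lm_k-m_km_l$, where $k$ and $l$ index coordinates. Symmetry of the third derivatives gives, for all directions $d,d'$ and $i=1,2$,

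$$
(\nabla H_i^Td)\,\big(2S(d,d')-S(d',d)\big)=(\nabla H_i^Td')\,S(d,d).
$$

For generic $d,d'$, independence of the gradients forces $2S(d,d')=S(d',d)$. Exchanging $d$ and $d'$ gives $S=0$. Thus $m=-\nabla\log\ell$ for some function $\ell$, and differentiation shows that $\ell$, $\ell H_1$ and $\ell H_2$ have zero Hessian. Consequently each large block has the form

$$
t^\alpha=\ell_\alpha/\ell\qquad(\alpha\in V_j), \tag{6}
$$

with a common denominator, because a nonconstant ratio of normalized affine functions determines its numerator and denominator.

*Step 2: reduction to pencils.* Choose one edge in each direction. The level sets of $a^Tu$ define a germ $\Gamma_a$ in the dual projective space. These germs cross the hyperplane dual to $y^0$ transversally, at distinct points. If $a$ is parallel to an edge of a large block, then by (6) the germ lies on a line. That is, its hyperplanes belong to a pencil.

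Suppose that some $\Gamma_a$ does not lie on a line. Apply Lemma 2 to a circuit containing $a$. The irreducible algebraic curve containing $\Gamma_a$ does not depend on the circuit. By Bézout's theorem, every irreducible curve contains at most as many of our germs as its degree. Since the total degree in Lemma 2 equals the size of the circuit, the germs from the circuit already attain this bound. Hence the curve contains a second germ $\Gamma_{a'}$, and every circuit that contains one of $a,a'$ contains both.

It follows that the remaining directions span a hyperplane $L$ containing neither $a$ nor $a'$. Neither germ lies on a line, so all large blocks lie in $L$. Identify $L$ with the section obtained by factoring out $a$. This section is irreducible, because circuits remain circuits after $a$ is factored out and removed. By induction it is simplicial.

Rescale $a'$ so that $a'=\kappa a+\delta_1-\delta_2$, where $\kappa\ne0$ and $\delta_1,\delta_2$ are vertices of the simplex in $L$. Adding the vertex $\delta_1+\kappa a$ shows that the original pattern is simplicial. We may therefore assume that all directions give pencils.

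*Step 3: every edge is the logarithm of a ratio.* Let $a$ be an edge of a large block and $a'$ any other direction. Take a circuit containing both, and a third member $a''$ of it. Factor out the rest of the circuit, together with edges spanning a complement of its span. This leaves a plane through $y^0$ with three pencils of lines, whose centers are distinct. On this plane, $a^Tu$, $a'^Tu$ and $a''^Tu$ satisfy a linear relation with nonzero coefficients.

If the centers are collinear, suitable projective coordinates turn the relation into $\varphi_1(X)+\varphi_2(Y)+\varphi_3(X+Y)=0$. Differentiation shows that all $\varphi_i$ are affine. Then $a^Tu$ is rational, contradicting (6).

So the centers are not collinear, and the relation becomes $\varphi_1(X)+\varphi_2(Y)+\varphi_3(X/Y)=0$. Now each $\varphi_i$ is affine in the logarithm of its argument. Since $a'^Tu$ depends only on the parameter of its pencil, we obtain

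$$
a'^Tu=\kappa\log(\ell/\ell'),\qquad\kappa\ne0, \tag{7}
$$

in a full neighborhood of $y^0$.

*Step 4: the simplex.* Let $\ell_0,\dots,\ell_N$ be the distinct affine functions that occur in (6) and (7). The functions $\log(\ell_i/\ell_0)$, $i\in[N]$, are linearly independent, as the poles of their gradients show.

Join two of the $\ell_i$ if they occur together in the formula for an edge. This graph is connected, since otherwise the pattern would be reducible. Hence the functions $\log(\ell_i/\ell_0)$ span exactly the linear functions of $u$, and $N=n$.

Define $\delta_i$ by $\delta_i^Tu=\log(\ell_i/\ell_0)$. These points form a simplex. By (6) each large block is a translate of a set of its vertices, and by (7) every other edge is parallel to one of its edges. ■

## 5 Applications: Problems With Products of Variables

### 5.1 Application 1: variable coefficients

The pattern of Example 2 is simplicial. Its vertices are the exponents of $1$, $x_k$ and $x_kz^k_l$. Multiplication by $x_k$ translates the block of column $k$ into this simplex, and Theorem 3 returns the substitution of Gorissen et al. (2022).

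The same holds for nested recipes, in which each ingredient has a variable composition of its own. The vertices are then the products along the paths of a rooted tree, as in the sequence form of a game (von Stengel 1996).

### 5.2 Application 2: coupled columns

In (T2), impose $z_1=z_2$, $x_1=1$ and $x_2=x_1z_1$. The block of the objective now contains $1$, $z_1$ and $z_1^2$. So (S1) fails, and the pattern has local minimizers that are not global.

A joint budget on $z_1$ and $z_2$ has the same effect, even when it is monotone. Let $\xi_k$ and $\zeta_k$ be the components of $w$ for $x_k$ and $z_k$. Let $c_0$ and $c_1$ belong to the objective block of (T1) and to the budget block. The equations for the objective block determine $v$, and the left side of (1) for $z_k$ in the budget block becomes

$$\zeta_k(c_1-c_0-2\xi_k).$$

If both exponents are increasing, take $\xi=(1,0)$ and $\zeta=(1,-1)$. Then (1) requires both $c_1-c_0\ge2$ and $c_1-c_0\le0$. Decreasing exponents are handled by changing the sign of $\zeta_k$.

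### 5.3 Application 3: global optimality without hidden convexity

**Corollary 1** *In the unsigned pattern of (T3), all KKT points and all local minimizers are globally optimal. The pattern is not hidden convex in the sense of Section 4.*

**Proof.** Use $\xi_k$ and $\zeta_k$ as above, and put $z_0=1$ and $\xi_0=\zeta_0=0$. Let $m$ be the median of $\zeta_0,\zeta_1,\zeta_2$. Give $v$ the component $-\xi_k^2$ for $x_k$ and the component

$$
\omega_k=m^2-(\zeta_k-m)(2\xi_k+\zeta_k-m)
$$

for $z_k$. The formula also gives $\omega_0=0$. Equation (1) holds on the block $(x_1,x_2)$ with $c=0$, and on the block $(x_1z_1,x_2z_2)$ with $c=-2m$.

A block with one monomial requires only that $\alpha^Tw=0$ imply $\alpha^Tv=0$. This is clear for $x_k$. For $z_k/z_l$ with $k\ne l$, the equality $\zeta_k=\zeta_l$ makes both numbers equal to the median, so $\omega_k=\omega_l$. Thus (C) holds, and Theorems 1 and 2 apply.

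The nine edge directions are the tensor products of $(1,0),(0,1),(1,1)$ with $(1,0),(0,1),(1,-1)$. Three of them are dependent exactly when they share a factor. This gives six dependent triples, which link all nine directions, so the pattern is irreducible. It is not binomial. It is not simplicial either, because any nine edges of a four-dimensional simplex contain seven triangles. Theorem 3 completes the proof. ■

There are such examples in every dimension $n\ge3$. Take the unsigned blocks $(t_k,t_{k+1}^2)$, $k<n$. With $v_k=\theta_kw_k$, system (1) is solved by choosing $\theta_1,c_1,\theta_2,c_2,\dots$ successively so that

$$w_k+\theta_k+c_k=0,\qquad 2w_{k+1}+\theta_{k+1}+c_k=0 .$$

This irreducible pattern is not simplicial, because its triangles have parallel sides of different lengths.

Theorem 2 also covers every unsigned pattern with at most one large block whose edges are the columns of a totally unimodular matrix. In a one-dimensional section all nonzero edges then have equal length by Cramer's rule, which gives (S1), and (S2) is vacuous.

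Our results concern entire patterns in positive variables. An individual instance can behave well because of its particular coefficients. Theorem 3 does not treat monotonicity requirements, nonanalytic substitutions or auxiliary variables. We leave open whether the test of Theorem 2 can be performed in polynomial time, and whether all patterns that pass it admit polynomial-time optimization.
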